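# The Price of Value-Dependent Sparsity in Feature Hashing

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature hashing and sparse Johnson–Lindenstrauss (JL) transforms reduce dimension by adding each coordinate of a vector into $s$ of $m$ buckets. Freksen, Kamma and Larsen (for $s=1$) and Jagadeesan (for general $s$) determined how small the coordinates of a unit vector must be for this to succeed with error $\epsilon$ and probability $1-e^{-p}$. Their threshold is polynomial in $\epsilon$, but it must hold for every coordinate. Since a unit vector has few large coordinates, it is tempting to keep sparsity $s$ for the small ones and give more buckets to the rest.

We determine how small a coordinate must be to keep sparsity $s$, if inner products between all unit vectors are to be preserved. The threshold is exponentially smaller. It equals
$$\sqrt{s\ln(m/p)/p}\,\cdot\,\exp\big(-(\pi\kappa/2+o(1))/\sqrt{\epsilon}\big),$$
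where $\kappa=\max_t t/\cosh t\approx0.6627$. The loss cannot be avoided by any treatment of the vectors that have large coordinates, however nonlinear. The proof rests on a rigidity theorem: a map that nearly preserves inner products is close to linear at each scale of sparsity, and its linear part turns at a bounded speed from one scale to the next.

## 1 Introduction

Feature hashing [WDL+09] compresses a feature vector in $\mathbb R^n$ by adding each coordinate, with a random sign, into one of $m\ll n$ buckets. A learning algorithm then uses inner products between the compressed vectors in place of the original ones. The method touches one bucket per nonzero feature. Its weakness is that a single collision between two large coordinates can ruin an inner product.

### Random Projections

We ask that a random map $F$ into $\mathbb R^m$ satisfy, for all unit vectors $x,y\in\mathbb R^n$,
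$$\mathbb P\big[\,|\langle F(x),F(y)\rangle-\langle x,y\rangle|>\epsilon\,\big]\le\delta. \tag{1}$$
For linear maps, polarization makes this equivalent to the usual JL condition [JL84], up to constant factors in $\epsilon$ and $\delta$. Throughout, we write
$$p=\ln(1/\delta),\qquad \Lambda=\ln(m/p).$$
The number $s$ of nonzero entries per column that a linear map needs is known up to a logarithmic factor.

**Theorem 1.1** ([KN14, NN13]). *Some linear map with $m=O(\epsilon^{-2}p)$ and $s=O(p/\epsilon)$ satisfies (1). Conversely, for small $\epsilon,\delta$, large $n$, and $\epsilon^{-2}p\le m\le\delta^{-1/5}$, every linear map satisfying (1) has $s=\Omega(p/(\epsilon\Lambda))$.*

Høgsgaard et al. [HKL+23] refine both bounds for finite point sets in low input dimension.

### Vectors with Small Coordinates

Lower sparsity suffices on the set $S_v=\{x:\|x\|_\infty\le v\|x\|_2\}$. Let $v(m,\epsilon,\delta,s)$ be the largest $v$ for which the sparse JL transform of [KN14] preserves each norm in $S_v$, with error $\epsilon$ and failure probability $\delta$. Freksen, Kamma and Larsen [FKL18] found this quantity for $s=1$, and Jagadeesan found it for general $s$.

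**Theorem 1.2** ([Jag19], intermediate regimes). *Between the regimes in which it equals $0$ or $1$,*
$$v(m,\epsilon,\delta,s)=\Theta\left(\sqrt{\epsilon s}\,\min\left(\frac{\ln(m\epsilon/p)}{p},\sqrt{\frac{\ln(m\epsilon^2/p)}{p}}\right)\right),$$
*except that the first term of the minimum is absent when $m\ge s\,e^{\Theta(\max(1,\,p/(\epsilon s)))}$.*

### Letting the Sparsity Depend on the Value

Theorem 1.2 suggests that a coordinate of size $t$ needs a number of buckets proportional to $t^2$. A linear map cannot exploit this, because it does not know which coordinates will be large. Weinberger et al. [WDL+09, §3.2] proposed hashing frequent words several times when the pattern of magnitudes is known in advance. We ask what happens when it is not.

> *If each coordinate may be hashed according to its value, how small must a coordinate be for $s$ buckets to suffice?*

One might expect the answer to be about $v(m,\epsilon,\delta,s)$, but the obvious rule fails. Suppose a coordinate of value $t$ uses its first $N(t)\propto t^2$ hashes, each with weight $t/\sqrt{N(t)}$. Let $x$ and $y$ be uniform on nested supports of sizes $q$ and $4q$. Then $\langle x,y\rangle=1/2$, while their images have expected inner product $1/4$. The difficulty is that one feature can be large in $x$ and smaller in $y$.

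To our knowledge, this threshold has not been studied. Sampling sketches [DFM+23] treat coordinates according to their size, but their estimator is not a Euclidean inner product of the sketches. The lower bounds of [NN13, HKL+23] apply only to linear maps.

### Main Results

A *hashing scheme* sends each pair $(i,x_i)$ to a set of buckets, and each bucket outputs an arbitrary function of the pairs it receives (see Section 1.1). Among schemes satisfying (1), we study two quantities:

- the **threshold** $w(m,\epsilon,\delta,s)$ is the largest $w$ such that all coordinates with $|x_i|\le w$ can be sent to at most $s$ buckets;
- the **overhead** $K(m,\epsilon,\delta,s)$ is the least $K$ such that every unit vector $x$ can be processed with $s\|x\|_0+K$ bucket accesses.

Set
$$\kappa=\max_{t>0}\frac{t}{\cosh t}=0.6627\ldots,\qquad L=\frac{\pi\kappa}{2\sqrt\epsilon}\approx\frac{1.041}{\sqrt\epsilon}.$$
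We work in the range
$$\epsilon,\delta\le\frac1C,\qquad C\epsilon^{-2}p\le m\le\delta^{-1/5},\qquad 1\le s\le\frac{p}{C\epsilon\Lambda}. \tag{2}$$
This range includes the optimal dimension $m=\Theta(\epsilon^{-2}p)$. Up to a constant factor, it also includes every sparsity that Theorem 1.1 rules out for linear maps.

**Theorem 1.3.** *For every $\eta\in(0,1)$ there is a constant $C$ such that, under (2),*
$$\sqrt{\frac{s\Lambda}{p}}\;e^{-(1+\eta)L}\;\le\; w(m,\epsilon,\delta,s)\;\le\;\sqrt{\frac{s\Lambda}{p}}\;e^{-(1-\eta)L}.$$

Up to factors polynomial in $\epsilon$, the prefactor is the second branch of Theorem 1.2. So the growth as $\sqrt s$ survives, but serving all vectors costs a further factor $e^{-L}$.

When $\ln p=o(L)$, this factor dominates. Sparsity $1$ and sparsity $p/(C\epsilon\Lambda)$ then have the same threshold $e^{-(1+o(1))L}$, whereas sparsity $O(p/\epsilon)$ has threshold $1$.

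The upper bound on $w$ assumes nothing about how vectors with large coordinates are handled.

**Corollary 1.4.** *Assume (2), and let $n$ be large. Let $A$ be any random matrix with at most $s$ nonzero entries per column. If an arbitrary random map $F$ satisfies (1) and agrees with $A$ on the unit vectors of $S_w$, then $w\le\sqrt{s\Lambda/p}\,e^{-(1-\eta)L}$.*

Thus, unless $p$ is exponential in $1/\sqrt\epsilon$, sparse JL on the set $S_v$ of Theorem 1.2 has no extension to the sphere that satisfies (1).

The same methods bound the overhead. Its exponent takes two different values at the two extremes of $\delta$.

**Theorem 1.5.** *For every $\eta\in(0,1)$ there is a constant $C$ such that, under (2),*
$$\frac p\Lambda\,e^{(2-\eta)L}\le K(m,\epsilon,\delta,s)\le\frac p\Lambda\,e^{(4+\eta)L}.$$
*Both exponents are attained:*

1. *If $\ln\frac{p}{s\Lambda}\le L/C$, then $K\le\frac p\Lambda e^{(2+\eta)L}$.*
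2. *If $\ln\frac{p}{s\Lambda}\ge CL$, then $K\ge\frac p\Lambda e^{(4-\eta)L}$.*

So the factor of about $p/\epsilon$ that linear maps pay on every nonzero entry can be traded for an additive term. That term is necessarily exponential in $1/\sqrt\epsilon$.

### 1.1 Preliminaries

A **hashing scheme** is a random map $F$ from the unit sphere of $\mathbb R^n$ to $\mathbb R^m$, together with random sets $\Gamma(i,t)\subseteq[m]$ for $i\in[n]$ and $t\in[-1,1]$, where $\Gamma(i,0)=\emptyset$. Once the randomness is fixed, $F(x)_r$ must be a function of $\{(i,x_i):r\in\Gamma(i,x_i)\}$. Every linear map is such a scheme.

A scheme has threshold $w\le 1$ if $\mathbb E|\Gamma(i,t)|\le s$ for all $i$ and all $|t|\le w$. It has overhead $K$ if $\sum_i\mathbb E|\Gamma(i,x_i)|\le s\|x\|_0+K$ for every unit vector $x$. The quantities $w(m,\epsilon,\delta,s)$ and $K(m,\epsilon,\delta,s)$ are the supremum and infimum of the values achievable for every $n$. Our construction meets its bounds for every outcome of the randomness.

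A unit vector is **$q$-flat** if it has exactly $q$ nonzero entries, each $\pm1/\sqrt q$. A random map $F$ is **$s$-local at $q$** if there are random sets $\Gamma_1,\dots,\Gamma_n$ with the following two properties:

- $\frac1n\sum_i\mathbb E|\Gamma_i|\le2s$;
- flipping the $i$th sign of any $q$-flat vector changes its image only on $\Gamma_i$.

For a hashing scheme, take $\Gamma_i=\Gamma(i,q^{-1/2})\cup\Gamma(i,-q^{-1/2})$. A scheme with threshold $w$ is then $s$-local at every $q\ge w^{-2}$. So is the map in Corollary 1.4, using the column supports of $A$. Averaging the cost over $q$-flat vectors shows that a scheme with overhead $K$ is $(s+K/q)$-local at every $q$.

We write $\|\cdot\|$ for the Euclidean norm, and $f\lesssim g$ when $f$ is at most an absolute constant times $g$.

### 1.2 Proof Techniques

For the construction, we replace a coordinate $t$ by a vector $t\,u(\ln|t|)$, where the unit vector $u$ turns slowly from a sparse direction to denser ones. A quarter turn takes $L$ units of $\ln|t|$.

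Splitting coordinates before hashing goes back to [WDL+09, DKS10]. Logarithmic spirals are a classical source of almost isometries [Joh61, Mat02], and have been used to glue embeddings [OO19]. Closest to our use is the work of Mahabadi et al. [MMMR18]. They show that a spiral turning over $L$ scales has distortion $1+\Theta(L^{-2})$, and that this is optimal for a three-point extension problem on the line.

Our main task is to show that no map can turn faster, even by a constant factor. Here $F$ need not be continuous or act coordinate by coordinate, so the rigidity theorems for bi-Lipschitz maps [Joh61, Kal03] do not apply.

We instead test $F$ on a correlated pair of random vectors that spread their mass over about $L$ scales at once. In the Hoeffding decomposition of $F$, the degree-one part contributes the Dirichlet energy of a path of matrices, and the higher-degree part can only add error. The two ends of this path must be almost orthogonal. To show this, we adapt the shared-pattern argument of [NN13, HKL+23] from the columns of a matrix to the values of $F$.

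Section 2 states the four key lemmas, and Section 3 derives the main results from them. The lemmas are proved in the Appendix.

## 2 Sketch of Bounding the Threshold

### 2.1 Splitting large coordinates

The first lemma describes the spiral.

**Lemma 2.1.** *Let $\epsilon_1,a\in(0,1]$ and $s\in\mathbb N$. Put $L_1=\frac{\pi\kappa}2\sqrt{(1+\epsilon_1)/\epsilon_1}$ and $w=a\sqrt{s/2}\,e^{-L_1}$. There is a map $\phi:[-1,1]\to\mathbb R^N$ with $\phi(0)=0$ such that, for all $t,t'$:*

1. $|\langle\phi(t),\phi(t')\rangle-tt'|\le\epsilon_1(t^2+t'^2)/2$;
2. $\|\phi(t)\|_\infty\le a$;
3. $\|\phi(t)\|_0\le s$ *if* $|t|\le w$;
4. $\|\phi(t)\|_0\le s+K_1t^2$, *where* $K_1=8a^{-2}e^{2L_1}\min\big(e^{2L_1},1/(sa^2)\big)$.

After splitting, we hash each piece once. We truncate the bucket sums, as in robust estimation [Hub64], so that no single bucket can dominate. Let $\psi$ be the odd function with $\psi'(t)=\min(1,\max(0,3-|t|/a))$, applied coordinatewise.

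**Lemma 2.2.** *Let $H$ be a feature hashing matrix with $m$ rows and fully independent buckets and signs. Let $\beta\le1$ and $\delta\le1/3$, and suppose $m\beta^2/p$ exceeds a large absolute constant. Put $a^2=10^{-3}\beta\ln(m\beta^2/p)/p$. If $\|x\|^2,\|y\|^2\le3$ and $\|x\|_\infty,\|y\|_\infty\le a$, then*
$$\mathbb P\big[\,|\langle\psi(Hx),\psi(Hy)\rangle-\langle x,y\rangle|>\beta\,\big]\le\delta.$$

### 2.2 Constraining an arbitrary map

Assume (2), and let $F$ satisfy (1). Let $\bar F$ be $F$ with each output coordinate clipped to $[-2,2]$. Define $G(0)=0$ and
$$G(x)=\frac{\|x\|}{2}\Big(\bar F(x/\|x\|)-\bar F(-x/\|x\|)\Big).$$
The map $G$ is odd and homogeneous, and $\|G(x)\|^2\le4m\|x\|^2$. It is $s$-local at $q$ whenever $F$ is.

Fix $x$ and $y$, and apply (1) to the four norms and the four inner products involved. Outside an event of probability $8\delta$, no clipping occurs and
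$$|\langle G(x),G(y)\rangle-\langle x,y\rangle|\le\epsilon\|x\|\|y\|. \tag{3}$$
Since $8\delta(4m+1)\le\epsilon^2$, it follows that
$$|\mathbb E\langle G(x),G(y)\rangle-\langle x,y\rangle|\le\bar\epsilon\,\|x\|\|y\|,\qquad \bar\epsilon=\epsilon+\epsilon^2. \tag{4}$$
We may therefore regard $G$ as a deterministic map into the Hilbert space $\mathcal H$ of square-integrable random vectors in $\mathbb R^m$. Linear maps into this space are random matrices.

For linear maps $U,U'$ from $\mathbb R^n$ to a Hilbert space, put $\langle U,U'\rangle=\frac1n\sum_i\langle Ue_i,U'e_i\rangle$ and $|U|^2=\langle U,U\rangle$. For real $0<k\le n$, let $z_k$ have independent symmetric entries in $\{0,\pm1\}$, each nonzero with probability $k/n$. Then $\mathbb E\|Uz_k\|^2=k|U|^2$.

We call $U$ an **$\alpha$-approximation of $G$ at scale $k$** if
$$\mathbb E\|G(z_k)-Uz_k\|^2\le\alpha^2k.$$
Let $\gamma=2.399\ldots$ be the number with $\kappa=(\gamma/2)/\cosh(\gamma/2)$. The next lemma is the core of the paper.

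**Lemma 2.3** (Rigidity). *Let $G$ be an odd homogeneous map from $\mathbb R^n$ to a Hilbert space, with $|\langle G(x),G(y)\rangle-\langle x,y\rangle|\le\bar\epsilon\|x\|\|y\|$ for all $x,y$. Given $k>0$ and an integer $J\ge1$, put*
$$k_0=\frac{k}{1-e^{-\gamma}},\qquad k_j=ke^{2\gamma j}\quad(1\le j\le J),\qquad\alpha=6\sqrt{\bar\epsilon(J+2)}.$$
*If $n\ge100\sum_jk_j$, then there are $\alpha$-approximations $U_j$ of $G$ at the scales $k_j$ such that $\big||U_j|-1\big|\le2\alpha$ and*
$$\sum_{j=0}^{J-1}|U_{j+1}-U_j|^2\le\frac{\gamma^2}{\kappa^2}\,\bar\epsilon\,(J+2). \tag{5}$$

Locality makes the approximation at a large scale nearly a sparse matrix. Condition (1) prevents the values of $G$ from correlating with sparse vectors. Together these facts give the last lemma.

**Lemma 2.4** (Orthogonality). *Assume (2), let $F$ satisfy (1), and define $G$ as above. Let $U,U'$ be $\alpha$-approximations of $G$ at scales $k,k'$, where $\alpha\le1$ and $n\ge(1+k)^2/\delta$. If $F$ is $s'$-local at every $q\ge k'/2$, then*
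$$|\langle U,U'\rangle|\lesssim\alpha+\sqrt{\epsilon\Big(1+(1+k)\frac{s'\Lambda}{p}\Big)}.$$

## 3 Proof of Main Results from the Lemmas

Write $\tau=p/\Lambda$. We take $C$ large in terms of $\eta$. In the impossibility arguments, we also take $n$ large in terms of all the other parameters.

**Proof of Theorem 1.3 and Corollary 1.4.** We first prove the lower bound on $w$. Take $\beta=\eta\epsilon/10$ and $\epsilon_1=\epsilon-\beta$. Let $a$ be as in Lemma 2.2 and $\phi$ as in Lemma 2.1. Define
$$\Phi(x)=(\phi(x_1),\dots,\phi(x_n)),\qquad F(x)=\psi(H\Phi(x)).$$
This is a hashing scheme with $|\Gamma(i,t)|\le\|\phi(t)\|_0$.

For unit vectors $x,y$, Lemma 2.1 gives $|\langle\Phi(x),\Phi(y)\rangle-\langle x,y\rangle|\le\epsilon_1$ and $\|\Phi(x)\|_\infty\le a$. Lemma 2.2 then shows that $F$ satisfies (1).

We have $\Lambda\le(1+2\ln(1/\beta))\ln(m\beta^2/p)$. Hence, for large $C$,
$$8a^{-2}\le\tau e^{\eta L/8},\qquad L_1\le(1+\eta/8)L. \tag{6}$$
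The threshold of $F$ is therefore at least $a\sqrt{s/2}\,e^{-L_1}\ge\sqrt{s/\tau}\,e^{-(1+\eta)L}$.

We now prove the upper bound on $w$ and the corollary. By Section 1.1, both follow from this claim:

> $(\ast)$ No map satisfying (1) is $2s$-local at every $q\ge(\tau/s)\,e^{2(1-\eta)L}$.

Suppose $F$ is such a map. By (4), we may apply Lemma 2.3 with $k=\tau/s$ and $J=\lfloor(1-\eta/2)L/\gamma\rfloor$. Then $\alpha\lesssim\epsilon^{1/4}$. By (5) and Cauchy–Schwarz, the polygonal path $U_0,U_1,\dots,U_J$ has length at most
$$\frac{\gamma(J+2)\sqrt{\bar\epsilon}}{\kappa}\le\Big(1-\frac\eta2\Big)\frac\pi2+O(\sqrt\epsilon).$$

Each step has length at most $\alpha$, again by (5). So the path stays at distance at least $1-3\alpha$ from the origin. Projecting it radially onto the unit sphere shows that the angle between $U_0$ and $U_J$ is at most $(1-\eta/3)\pi/2$. Hence
$$\langle U_0,U_J\rangle\ge(1-2\alpha)^2\sin(\pi\eta/6)\ge\eta/4.$$

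On the other hand, $k_J/2\ge(\tau/s)e^{2(1-\eta)L}$ and $k_0\le2\tau/s$. Lemma 2.4 with $s'=2s$ gives
$$|\langle U_0,U_J\rangle|\lesssim\epsilon^{1/4}+\sqrt{\epsilon s/\tau}\lesssim C^{-1/4}.$$
For large $C$, this is a contradiction. ∎

**Proof of Theorem 1.5.** The scheme above has overhead $K_1$. By (6),
$$K_1\le\tau e^{(4+\eta)L}\qquad\text{and}\qquad K_1\le\tau\cdot\frac\tau s\,e^{(2+\eta/2)L}.$$
This gives the general upper bound and item 1.

A scheme with overhead $K$ is $2s$-local at every $q\ge K/s$. So $(\ast)$, applied with $\eta/2$, gives the general lower bound.

It remains to prove item 2. Choose an integer $r$, and then an integer $N>r$, both depending only on $\eta$, such that
$$2\Big(1-\cos\frac\pi{r+1}\Big)-\frac2N>\Big(1-\frac\eta4\Big)^2\frac{\pi^2}{r^2}. \tag{7}$$
Below, $o(1)$ denotes a quantity that tends to $0$ with $\epsilon$, uniformly in $m,\delta,s$.

Suppose a scheme has overhead $K=\tau e^{(4-\eta)L}$. Apply Lemma 2.3 with
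$$k=1,\qquad h=\Big\lceil\frac{(4-\eta)L}{2\gamma r}\Big\rceil,\qquad J=hN.$$
Then $\alpha=o(1)$. The hypothesis of item 2 gives $k_J\le\tau/s$ when $C$ is large. Put $V_b=U_{bh}$ for $1\le b\le N$.

If $b'-b\ge r$, then $k_{b'h}\ge k_{bh}K/\tau$. At every $q\ge k_{b'h}/2$, the scheme is therefore $s'$-local with $s'=s+2\tau/k_{bh}$. Since $(1+k_{bh})s'\le6\tau$, Lemma 2.4 gives $\langle V_b,V_{b'}\rangle=o(1)$.

Let $c_d=\sum_{b=1}^{N-d}\langle V_b,V_{b+d}\rangle$. Then $c_0=N+o(1)$, and $c_d=o(1)$ for $d\ge r$. Moreover, for every $\vartheta$,
$$c_0+2\sum_{d=1}^{N-1}c_d\cos d\vartheta=\Big|\sum_bV_b\cos b\vartheta\Big|^2+\Big|\sum_bV_b\sin b\vartheta\Big|^2\ge0.$$
The polynomial stays nonnegative if we drop the terms with $d\ge r$ and increase $c_0$ by $o(1)$. Fejér's inequality (Lemma C.3) then yields $c_1\le N\cos\frac\pi{r+1}+o(1)$. Consequently,
$$\frac1N\sum_{b<N}|V_{b+1}-V_b|^2\ge2\Big(1-\cos\frac\pi{r+1}\Big)-\frac2N-o(1).$$
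By Cauchy–Schwarz and (5), the left side is at most
$$\frac hN\cdot\frac{\gamma^2}{\kappa^2}\,\bar\epsilon\,(hN+2)=\Big(1-\frac\eta4\Big)^2\frac{\pi^2}{r^2}+o(1).$$
This contradicts (7). ∎

# APPENDIX

Appendix A discusses the scope of the results. Appendix B shows that the exponential loss disappears if $x$ and $y$ may use different maps. Appendix C collects three standard inequalities. Appendices D, E and F prove the lemmas of Section 2.

## A Discussion of Theoretical Results

Condition (1) is additive. For nonlinear maps it is weaker than preserving every distance up to relative error, which our construction does not claim to do. The impossibility results do apply to that stronger guarantee. A map that fixes the origin and preserves distances up to $1\pm\epsilon$ satisfies (1) with error $O(\epsilon)$.

Our bounds count bucket accesses. Theorem 1.5 does not bound the running time of general algorithms.

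The factor $e^{\pm\eta L}$ hides all powers of $\epsilon$, but no dependence on $m$, $\delta$ or $s$. We have not optimized the exponent $1/5$ in (2). Some upper limit on $m$ is necessary, since feature hashing alone satisfies (1) once $m\ge2\epsilon^{-2}/\delta$.

We leave open how the exponent of the overhead moves from $2L$ to $4L$ when $\ln(p/(s\Lambda))$ is comparable to $L$.

## B Two Different Maps Avoid the Exponential Loss

The factor $e^{-L}$ is the cost of placing all vectors in one Euclidean space by one map.

**Proposition B.1.** *Under (2), there are jointly distributed hashing schemes $F_+,F_-$ with threshold $\Omega\big(\epsilon^{3/2}\sqrt{s\ln(m\epsilon^2/p)/p}\big)$ such that, for all unit vectors $x,y$,*
$$\mathbb P\big[\,|\langle F_+(x),F_-(y)\rangle-\langle x,y\rangle|>\epsilon\,\big]\le\delta.$$

*Proof.* Let $\beta=\epsilon/3$, take $a$ from Lemma 2.2, and put $w'=a\sqrt s$ and $w=\beta w'$. Let $f_0,f_1,f_2$ be flat unit vectors with disjoint supports of sizes $s$, $\lceil a^{-2}\rceil$ and $\lceil a^{-2}\rceil$. Define
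$$\phi_\pm(t)=t\big(\mathbf 1_{|t|\le w'}f_0+\mathbf 1_{|t|>w}f_1\pm\mathbf 1_{w<|t|\le w'}f_2\big).$$
Then $\langle\phi_+(t),\phi_-(t')\rangle=tt'$, unless one of $|t|,|t'|$ is at most $w$ and the other exceeds $w'$. In that case the inner product is $0$, and $|tt'|\le\beta(t^2+t'^2)$.

Applying $\phi_\pm$ coordinatewise therefore causes error at most $2\beta$. The resulting vectors have squared norm at most $3$ and entries at most $a$ in absolute value. Lemma 2.2 finishes the proof. ∎

## C Useful Inequalities

**Lemma C.1** ([Fre75]). *Let $(M_i)$ be a martingale with $M_0=0$. Suppose its increments are at most $B$ in absolute value and its conditional variances sum to at most $V$. Then*
$$\mathbb P\big[\max_i|M_i|\ge u\big]\le2\exp\Big(-\frac u{2B}\ln\Big(1+\frac{Bu}V\Big)\Big).$$

This is Freedman's bound combined with $(1+z)\ln(1+z)-z\ge\frac z2\ln(1+z)$.

**Lemma C.2** (Hoeffding decomposition; see [OD14, Ch. 8]). *Let $(\xi,\xi')$ be an exchangeable pair on a finite set, with $|\mathbb Ef(\xi)f(\xi')|\le\lambda\,\mathbb Ef(\xi)^2$ for all mean-zero $f$. Let $(x_i,y_i)_{i\le n}$ be independent copies of this pair. Every Hilbert-valued function $G$ has an orthogonal decomposition $G=\sum_{S\subseteq[n]}G_S$ with $G_\emptyset=\mathbb EG$ and $G_{\{i\}}=\mathbb E[G\mid x_i]-\mathbb EG$. It satisfies*
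$$\mathbb E\langle G_S(x),G_{S'}(y)\rangle=0\quad(S\ne S'),\qquad|\mathbb E\langle G_S(x),G_S(y)\rangle|\le\lambda^{|S|}\,\mathbb E\|G_S(x)\|^2.$$

To see this, expand $G$ in products of eigenfunctions of the self-adjoint operator $f\mapsto\mathbb E[f(\xi')\mid\xi]$.

**Lemma C.3** ([Fej16]). *If $c_0+2\sum_{d=1}^{r-1}c_d\cos d\vartheta\ge0$ for all $\vartheta$, then $c_1\le c_0\cos\frac\pi{r+1}$.*

## D Proofs of Lemma 2.1 and Lemma 2.2

### D.1 Proof of Lemma 2.1

Let $\omega=\pi/(2L_1)$, so that $(1+\epsilon_1)\omega^2=\epsilon_1/\kappa^2$. Let $f_0,f_1,\dots$ be flat unit vectors with disjoint supports of sizes $N_b=s\lceil e^{2bL_1}\rceil$. Define $u(\lambda)=f_0$ for $\lambda\le0$, and
$$u(bL_1+\lambda)=\cos(\omega\lambda)f_b+\sin(\omega\lambda)f_{b+1}\qquad(b\ge0,\ 0\le\lambda\le L_1).$$
This is an $\omega$-Lipschitz curve of unit vectors. Put
$$\phi(t)=\sqrt{1+\epsilon_1}\;t\;u\big(\ln(|t|/w)\big).$$
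Only finitely many $f_b$ are used, and item 3 is immediate.

For item 1, let $t,t'\ne0$ and $d=\big|\ln|t/t'|\big|$. The corresponding values $u,u'$ of the curve satisfy $1-\omega^2d^2/2\le\langle u,u'\rangle\le1$. By the definition of $\kappa$,
$$\frac{d^2}{2\kappa^2}\le2\cosh^2(d/2)=1+\cosh d.$$
It follows that
$$-\epsilon_1\cosh d\le(1+\epsilon_1)\langle u,u'\rangle-1\le\epsilon_1.$$
Since $|tt'|\cosh d=(t^2+t'^2)/2$, this proves item 1.

Item 2 is clear for $|t|\le w$. If $we^{bL_1}\le|t|\le we^{(b+1)L_1}$, then
$$\|\phi(t)\|_\infty\le\frac{\sqrt2\,we^{(b+1)L_1}}{\sqrt{N_b}}\le a,\qquad\|\phi(t)\|_0\le2N_{b+1}\le\frac{4se^{2L_1}t^2}{w^2}=8a^{-2}e^{4L_1}t^2.$$
This proves the lemma when the first term of the minimum in $K_1$ is the smaller one.

Otherwise, take $N_1=\lceil2/a^2\rceil$ and let the curve stop at $f_1$. Items 1 and 3 hold as before, as does the bound on the entries of the $f_0$ part. The entries of the $f_1$ part are at most $\sqrt{2/N_1}\le a$. Finally,
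$$\|\phi(t)\|_0\le s+N_1t^2/w^2\le s+6e^{2L_1}t^2/(sa^4).\qquad∎$$

### D.2 Proof of Lemma 2.2

The function $\psi$ is the identity on $[-2a,2a]$. It satisfies $|\psi|\le2.5a$ and $0\le\psi'\le1$, and $\psi'$ is $(1/a)$-Lipschitz.

Insert the coordinates one at a time. Let $X,Y\in\mathbb R^m$ be the bucket sums of $x,y$ after $i$ steps. We track the error
$$\langle\psi(X),\psi(Y)\rangle-\sum_{j\le i}x_jy_j,$$
together with the corresponding errors for the pairs $(x,x)$ and $(y,y)$. Stop when one of the three first exceeds $\beta$ in absolute value.

Put $d_r=|\psi(X_r)|+|\psi(Y_r)|\le5a$. Before stopping, $\|\psi(X)\|^2,\|\psi(Y)\|^2\le4$, so $\sum_rd_r^2\le16$. Put $b_i=\max(|x_i|,|y_i|)\le a$, so that $\sum_ib_i^2\le6$.

Suppose coordinate $i$ lands in bucket $r$ with sign $\sigma$. We describe the pair $(x,y)$; the same bounds hold for the other two pairs.

- If $d_r\le a$, no truncation occurs before or after the step. The increment of the error is $\sigma(x_iY_r+y_iX_r)$. It has mean zero and absolute value at most $2b_id_r$.
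- If $d_r>a$, the increment has absolute value at most $2b_id_r+2b_i^2\le4b_id_r$. The function $z\mapsto\psi(X_r+zx_i)\psi(Y_r+zy_i)$ has a $7b_i^2$-Lipschitz derivative. So the mean of the increment over $\sigma$ is at most $5b_i^2$ in absolute value.

At most $16/a^2$ buckets are of the second kind. The conditional means therefore sum to at most $480/(ma^2)$ in absolute value. Writing $Z=m\beta^2/p$, we have $ma^2\beta=10^{-3}Z\ln Z$. So this sum is at most $\beta/2$ for large $Z$.

The centered increments are at most $B=40a^2$ in absolute value. Their conditional variances sum to at most $V=1536/m$. Apply Lemma C.1 with $u=\beta/2$. For large $Z$, the exponent is
$$\frac\beta{160a^2}\ln\Big(1+\frac{20\,ma^2\beta}{1536}\Big)\ge\frac{1000\,p}{160\ln Z}\cdot\frac{\ln Z}2\ge3p.$$
The process therefore stops with probability at most $6\delta^3\le\delta$. ∎

## E Proof of Lemma 2.3

**The test distribution.** Put $t_j=e^{-\gamma j}$ and $\rho=1/\cosh\gamma=0.180\ldots$. Put $\theta_0=1/(1-e^{-\gamma})\in[1,2]$, and $\theta_j=1$ for $j\ge1$. Then $k_j=k\theta_j/t_j^2$.

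Let $Q$ be the symmetric matrix indexed by $0,\dots,J$ whose only nonzero entries are
$$Q_{j,j+1}=Q_{j+1,j}=\frac\rho2,\qquad Q_{00}=\rho\Big(\theta_0-\frac12\Big),\qquad Q_{JJ}=\frac\rho2.$$
For any vectors $c_0,\dots,c_J$,
$$\rho\sum_j\theta_j\|c_j\|^2-\sum_{j,l}Q_{jl}\langle c_j,c_l\rangle=\frac\rho2\sum_{j<J}\|c_{j+1}-c_j\|^2. \tag{8}$$

We define an exchangeable pair $(\xi,\xi')$ with values in $\{0,\pm t_0,\dots,\pm t_J\}$. The two variables share a uniform sign, independent of their magnitudes. The magnitudes satisfy
$$\mathbb P\big[|\xi|=t_j,\ |\xi'|=t_l\big]=\frac kn\cdot\frac{Q_{jl}}{t_jt_l}.$$
We check the row sums of this array.

- For $0<j<J$, the sum is $k_j/n$, because $\rho\cosh\gamma=1$.
- For $j=0$, the sum is $k_0/n$, because $\theta_0(\cosh\gamma-1)=(e^\gamma-1)/2$.
- For $j=J$, the sum is $\frac\rho2(1+e^{-\gamma})k_J/n<k_J/n$.

Give the probability missing from row $J$ to each of the magnitude pairs $(t_J,0)$ and $(0,t_J)$. Give all remaining probability to $(0,0)$. Then $\mathbb P[|\xi|=t_j]=k_j/n$ for every $j$, and $\mathbb P[\xi\ne0]\le1/100$.

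**A spectral gap.** Let $g$ be an odd or even function with $g(0)=0$, and write $g(t_j)=t_jc_j$. Then
$$\mathbb E\|g(\xi)\|^2=\frac kn\sum_j\theta_j\|c_j\|^2,\qquad\mathbb E\langle g(\xi),g(\xi')\rangle=\frac kn\sum_{j,l}Q_{jl}\langle c_j,c_l\rangle. \tag{9}$$
The entries of $Q$ are nonnegative. For real $g$, applying (8) to the numbers $|c_j|$ thus gives $|\mathbb Eg(\xi)g(\xi')|\le\rho\,\mathbb Eg^2$.

If $f$ is even and has mean zero, apply this to $g=f-f(0)$. Since $(\mathbb Eg)^2\le\mathbb Eg^2/100$, we get
$$|\mathbb Ef(\xi)f(\xi')|\le\frac{\rho+0.01}{0.99}\,\mathbb Ef^2\le\frac14\,\mathbb Ef^2.$$
Cross terms between odd and even functions vanish. So Lemma C.2 applies with $\lambda=1/4$.

**The energy bound.** Let $(x_i,y_i)_{i\le n}$ be independent copies of $(\xi,\xi')$. Taking $c_j=1$ in (8) and (9) gives
$$M:=\mathbb E\|x\|^2\le k(J+2),\qquad\mathbb E\langle x,y\rangle=\rho M.$$
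Since $\mathbb E\|x\|\|y\|\le M$, the hypothesis on $G$ implies
$$\rho\,\mathbb E\|G(x)\|^2-\mathbb E\langle G(x),G(y)\rangle\le(1+\rho)\bar\epsilon M. \tag{10}$$

Because $G$ is odd, $\mathbb EG(x)=0$, and $\mathbb E[G(x)\mid x_i]$ is an odd function of $x_i$. Define $U_j$ by
$$U_je_i=\mathbb E[G(x)\mid x_i=t_j]/t_j.$$
Let $x^{(j)}$ keep the entries of $x$ of magnitude $t_j$ and set the others to zero. Then
$$G(x)=\sum_jU_jx^{(j)}+R(x),$$
where $R$ is the sum of the Hoeffding components of degree at least two.

The left side of (10) splits over the Hoeffding components. By (8) and (9), those of degree one contribute exactly $\frac{k\rho}2\sum_j|U_{j+1}-U_j|^2$. The others contribute at least $(\rho-\frac1{16})\mathbb E\|R\|^2\ge\frac\rho2\mathbb E\|R\|^2$. Also, $2(1+\rho)/\rho=4\cosh^2(\gamma/2)=\gamma^2/\kappa^2$. Hence
$$k\sum_{j<J}|U_{j+1}-U_j|^2+\mathbb E\|R(x)\|^2\le\frac{\gamma^2}{\kappa^2}\,\bar\epsilon M. \tag{11}$$
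This proves (5).

**Isolating one scale.** Fix $j$, and let $x'=x-2x^{(j)}$. This vector has the same norm and the same law as $x$. Since $\frac12x-\frac12x'-x^{(j)}=0$, expanding the square and using the hypothesis on $G$ gives
$$\big\|\tfrac12G(x)-\tfrac12G(x')-G(x^{(j)})\big\|^2\le\bar\epsilon\big(\tfrac12\|x\|+\tfrac12\|x'\|+\|x^{(j)}\|\big)^2\le4\bar\epsilon\|x\|^2.$$
We also have
$$\tfrac12G(x)-\tfrac12G(x')=U_jx^{(j)}+\tfrac12\big(R(x)-R(x')\big).$$
By (11) and $\gamma/\kappa<4$,
$$\big(\mathbb E\|G(x^{(j)})-U_jx^{(j)}\|^2\big)^{1/2}\le6\sqrt{\bar\epsilon M}\le\alpha\sqrt k.$$

The vector $x^{(j)}/t_j$ has the law of $z_{k_j}$, and $k/t_j^2\le k_j$. By homogeneity, $U_j$ is an $\alpha$-approximation of $G$ at scale $k_j$.

Finally, $\mathbb E\|G(z_{k_j})\|^2$ lies within $\bar\epsilon k_j$ of $k_j$. So $\big||U_j|-1\big|\le\alpha+\bar\epsilon\le2\alpha$. ∎

## F Proof of Lemma 2.4

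**$U'$ is close to a sparse matrix.** Let $\zeta_q$ be a uniformly random $q$-flat vector, and put $\Delta_q=\mathbb E\|G(\zeta_q)-U'\zeta_q\|^2$. Let $P_q=\mathbb P[\|z_{k'}\|_0=q]$. Then
$$\sum_{q\ge1}qP_q\Delta_q\le\alpha^2k',\qquad\sum_{q\ge k'/2}qP_q\ge k'/2.$$
So $\Delta_q\le2\alpha^2$ for some $q\ge k'/2$. Fix this $q$, and let $\Gamma_1,\dots,\Gamma_n$ be the sets given by locality at $q$.

Define the random matrix $B=n\,\mathbb E[G(\zeta_q)\zeta_q^{\mathsf T}\mid F]$. Since $\mathbb E\zeta_q\zeta_q^{\mathsf T}=I/n$, the function $B\zeta_q$ is the orthogonal projection of $G(\zeta_q)$ onto the linear functions of $\zeta_q$. Therefore
$$|B-U'|\le\sqrt2\,\alpha,\qquad|B|\le2.$$
Pair each $q$-flat vector with the one obtained by flipping its $i$th sign. This shows that column $i$ of $B$ is supported on $\Gamma_i$.

**The values of $G$ are spread out.** Draw $z$ from the law of $z_k$ reweighted by $\|z_k\|^2/k$, independently of $F$ and the sets $\Gamma_i$. Put $\zeta=z/\|z\|$ and $Y=G(\zeta)$. Each index lies in the support of $\zeta$ with probability at most $(1+k)/n$.

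Let $\zeta'$ be an independent copy of $\zeta$, and let $Y'=G(\zeta')$, using the same $G$. The two supports meet with probability at most $(1+k)^2/n\le\delta$. By (3),
$$\mathbb P\big[|\langle Y,Y'\rangle|>\epsilon\big]\le9\delta.$$

Fix a unit vector $u\in\mathbb R^m$. Let $E$ be the event that $\langle Y,u\rangle\ge\sqrt{2\epsilon}$ and $\|Y\|\le2$. Define $E'$ likewise for $Y'$, and put $\nu=\mathbb P[E\mid F]$. Then
$$2\epsilon\nu^2\le\big\|\mathbb E[Y\mathbf 1_E\mid F]\big\|^2=\mathbb E\big[\langle Y,Y'\rangle\mathbf 1_E\mathbf 1_{E'}\mid F\big]\le\epsilon\nu^2+4\,\mathbb P\big[|\langle Y,Y'\rangle|>\epsilon\mid F\big].$$
Taking expectations gives $\mathbb E\nu^2\le36\delta/\epsilon$. Hence $\mathbb P[E]\le6\sqrt{\delta/\epsilon}$.

Let $d$ be the largest integer in $[1,m]$ with $d\ln(5em/d)\le p/4$. It exists because $p\ge5\ln m$ and $m$ is large, and $d<m$ because $m\ge p$. By maximality, $y=p/(d+1)$ satisfies $y<4\Lambda+4\ln(5ey)$. Hence $1/d\lesssim\Lambda/p$.

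For each set of $d$ coordinates, take a $\frac12$-net of size at most $5^d$ in the unit sphere on those coordinates. Together the nets contain at most $(5em/d)^d\le\delta^{-1/4}$ vectors $u$. By a union bound, none of the corresponding events $E$ occurs, except with probability $6\delta^{1/4}/\sqrt\epsilon\le6\epsilon^2$.

When none occurs, either $\|Y\|>2$, or every $d$ coordinates of $Y$ have squared norm at most $8\epsilon$. By (3), the event $\|Y\|>2$ has probability at most $8\delta$.

**Conclusion.** The vector $B\zeta$ is supported on $T=\bigcup_{i\in\operatorname{supp}\zeta}\Gamma_i$, and $\mathbb E|T|\le2s'(1+k)$. Cut $T$ into groups of at most $d$ coordinates. The restriction $Y_T$ then satisfies
$$\mathbb E\|Y_T\|^2\le8\epsilon\Big(1+\frac{\mathbb E|T|}d\Big)+24\epsilon^2+32m\delta\lesssim\epsilon\Big(1+(1+k)\frac{s'\Lambda}p\Big).$$
We have $\mathbb E\|B\zeta\|^2=|B|^2\le4$. By homogeneity and Cauchy–Schwarz,
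$$\frac1k\big|\mathbb E\langle G(z_k),Bz_k\rangle\big|=\big|\mathbb E\langle Y,B\zeta\rangle\big|\le2\big(\mathbb E\|Y_T\|^2\big)^{1/2}.$$

Since $U$ is an $\alpha$-approximation at scale $k$, the quantity $\frac1k\mathbb E\langle G(z_k),Bz_k\rangle$ differs from $\langle U,B\rangle$ by at most $2\alpha$. Since $|U|\le3$, the quantity $\langle U,B\rangle$ differs from $\langle U,U'\rangle$ by at most $3\sqrt2\,\alpha$. The lemma follows. ∎
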